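# Optimal Regrets: The Foschini–Miljanic Dynamics Attain the Best Path-Length Constant among Ramp-Limited Power Control Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stiakogiannakis, Mertikopoulos and Touati showed that the continuous-time Foschini–Miljanic (FM) dynamics have bounded regret against each fixed transmit power, for a logarithmic loss evaluated at the realized interference. We extend this guarantee to moving benchmarks and determine its optimal constant. With gain $\beta$ and instantaneous feedback, the regret is at most an initial term plus $e/(2\beta)$ times the benchmark's path length. This bound is independent of the horizon and needs only local integrability of the power required to meet the SINR target. It also holds under a total power budget and, with path length in trace norm, for a multi-antenna, multi-carrier extension of the model in any dimension. Conversely, no deterministic causal policy obeying the ramp-down limit of the FM dynamics, even just on average, has a smaller constant. We also compute the exact worst-case static regret of a scalar link. Finally, for delayed feedback with bounded requirements and no power budget, we bound the minimax regret by expressions whose leading terms differ by a factor of $e$.**

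## I. Introduction

A wireless transmitter must radiate enough power to reach its signal to interference-plus-noise ratio (SINR) target, while any excess drains its battery and disturbs its neighbors. The scheme of Foschini and Miljanic [1] strikes this balance using local feedback alone. Its behavior on static channels is well understood, including the effect of power limits and the speed of convergence [2–4]. There is also a convergence theory for the scheme and its variants under stochastic fading [5, 6].

When channels and quality of service (QoS) requirements follow no statistical law, there is no limit point to converge to. Stiakogiannakis, Mertikopoulos and Touati [7] therefore evaluated the FM dynamics by their *regret*. Their main theorem bounds the regret against a fixed power $p^*$ by

$$R^*=p^*\log[p^*/p(0)]+p(0)-p^*. \tag{1}$$

They also proposed a smoothed scheme for transmitters with a maximum power. Later, they obtained $O(\sqrt T)$ static regret over $T$ rounds for a rate-based multi-antenna objective [8].

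In a changing network, however, every fixed power may perform badly. *Dynamic regret* allows the benchmark to move and charges for its path length $V$. In discrete time with bounded gradients, the optimal order is $\sqrt{T(1+V)}$ for convex losses [9, 10]. For exp-concave losses it is $1+T^{1/3}V^{2/3}$, up to logarithmic and dimensional factors [11–13]. The loss of [7] has unbounded gradients, so the closest results are those for logarithmic loss. Mattern analyzed exponential smoothing, the discrete counterpart of the FM dynamics, in terms of the number of switches [14] and the variation [15] of a benchmark source. For portfolio selection with $M$ assets, Zhang, Wang, Zhao and Jamieson [16] proved an $O(M\log T+\sqrt{MTV\log T})$ bound that is tight up to logarithmic factors. These works do not identify an optimal path-length constant or treat matrix logarithmic losses.

In this paper, we determine exactly how much regret a unit of benchmark movement costs in the continuous-time model of [7]. Our results are as follows:

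1. The FM dynamics with gain $\beta$ incur at most $e/(2\beta)$ regret per unit of path length, plus an initial term (Theorem 1). The constant is the same with a power budget and for covariance matrices of any size, which need not commute.
2. This constant is optimal among all deterministic causal policies that satisfy the same ramp-down limit on average (Theorem 2). Some limit is necessary, since otherwise one could let $\beta\to\infty$.
3. For scalar links, we replace (1) by the exact worst-case regret, which is strictly smaller whenever $p^*>p(0)$ (Theorem 3).
4. With delayed feedback, bounded requirements and no power budget, the FM dynamics with a tuned gain and a safety margin are minimax optimal within a factor of $e$, up to an explicit additive term (Theorem 4).

Potential functions are a standard tool in continuous-time regret analysis [7, 17], and relative entropy identities for averaging predictors appear in [18]. The obstacle here is that the potential of [7] charges $\dot q\log(q/p)$ for moving the benchmark $q$, and this logarithm is unbounded. We use instead a Lipschitz envelope of the *reversed* relative entropy. To control it for matrices, we borrow a measurement that Beigi and Tomamichel [19] used for quantum decoding. The heavy-tailed distribution in our converse is inspired by the lower bound for online bidding [20].

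### Paper Outline

Section II describes the model and the regret criterion. Section III contains the four theorems and their proofs. Section IV compares the guarantees with those of [7] on explicit examples.

## II. System Model and Problem Formulation

Consider one connection of a wireless network, with transmit power $p$, channel gain $g(t)$, noise power $\sigma^2(t)$ and received interference $I(t)$. Its SINR $\gamma=gp/(\sigma^2+I)$ meets the target $\gamma^*(t)\ge0$ exactly when $p$ is at least the *demand*

$$a(t)=\gamma^*(t)\,[\sigma^2(t)+I(t)]/g(t).$$

Since $\gamma^*/\gamma=a/p$, the loss and the dynamics studied in [7] are

$$\ell(p;t)=p-a(t)\log p,\qquad \dot p=\beta\,[a(t)-p], \tag{2}$$

with $\beta=1$.

We treat multiple antennas and carriers at the same time. Let $P$ be the $M\times M$ transmit covariance matrix. Let $G=H^\dagger W^{-1}H\succ0$, where $H(t)$ is the channel matrix and $W(t)$ is the interference-plus-noise covariance. Every eigenmode meets the target when $G^{1/2}PG^{1/2}\succeq\gamma^* \mathbf I$, that is, when $P\succeq A(t):=\gamma^*G^{-1}$. Parallel subcarriers correspond to block-diagonal matrices. We extend (2) by setting

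$$\ell(P;t)=\operatorname{tr}P-\operatorname{tr}[A(t)\log P]. \tag{3}$$

For singular $P$, the loss is the limit of $\ell(P+\varepsilon\mathbf I;t)$ as $\varepsilon\downarrow0$, possibly $+\infty$. In terms of the relative entropy

$$D(X\|Y)=\operatorname{tr}[X\log X-X\log Y-X+Y]\ge0,$$

we have $\ell(P;t)-\ell(A(t);t)=D(A(t)\|P)$. Hence the loss is minimized by the covariance of least power that meets the target.

Our only standing assumption on the environment is that $A(t)\succeq0$ is locally integrable. The transmitter has a power budget $\bar p\in(0,\infty]$, starts from $P(0)\succ0$ with $\operatorname{tr}P(0)\le\bar p$, and follows

$$\dot P=\beta(A-P)-\nu P,\qquad 
\nu=\begin{cases}\beta\,[\operatorname{tr}A/\bar p-1]_+&\text{if }\operatorname{tr}P=\bar p,\\0&\text{otherwise.}\end{cases} \tag{FM}$$

The total power $\operatorname{tr}P$ solves a scalar linear equation reflected at $\bar p$. This determines $\nu$, and the remaining linear equation has a locally absolutely continuous solution $P(t)\succ0$. For $M=1$, (FM) is (2) clipped at $\bar p$, as in [3].

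A *benchmark* is a path $Q(t)\succeq0$ with $\operatorname{tr}Q(t)\le\bar p$ whose path length

$$V(Q;T)=\sup_{0=t_0<\dots<t_n=T}\ \sum_i\|Q(t_{i+1})-Q(t_i)\|_1$$

is finite for every $T$. Here $\|\cdot\|_1$ is the trace norm, and jumps are allowed. The *dynamic regret* is

$$\operatorname{Reg}(Q;T)=\int_0^T[\ell(P(t);t)-\ell(Q(t);t)]\,dt. \tag{4}$$

The benchmark may be chosen in hindsight, and the demand may depend on how other users react to $P$. As in [7], the comparison is unilateral: both losses are evaluated at the realized demand. The regret of [7] is the case $M=1$, $Q\equiv p^*$.

## III. Power Control and Dynamic Regret Minimization

We first bound the dynamic regret of (FM) and show that the bound is optimal. We then turn to fixed benchmarks and delayed feedback.

Let $\psi(x)=x\log x-x+1\ge0$, so that $D(xq\|q)=q\psi(x)$ for scalars and $\psi(e)=1$. Define

$$h(u)=\max_{0\le x\le e}\{u(1-x)-\psi(x)\}=\begin{cases}e^{-u}-1+u,&u\ge-1,\\(e-1)|u|-1,&u<-1.\end{cases} \tag{5}$$

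The maximum is attained at $x=\min\{e^{-u},e\}$, and $0\le h(u)\le u^2$.

**Theorem 1.** *For every dimension $M$, budget $\bar p\in(0,\infty]$, locally integrable demand, benchmark $Q$ and horizon $T$, the dynamics (FM) satisfy*

$$\operatorname{Reg}(Q;T)\le\frac{\operatorname{tr}P(0)}{\beta}+\frac{e}{2\beta}\big[\operatorname{tr}Q(0)+V(Q;T)\big]. \tag{6}$$

*If $Q$ is also absolutely continuous and positive definite, then*

$$\operatorname{Reg}(Q;T)\le\frac{C_0}{\beta}+\int_0^T\operatorname{tr}[Q\,h(U)]\,dt, \tag{7}$$

*where $U=\beta^{-1}Q^{-1/2}\dot QQ^{-1/2}$ and $C_0=\min\{D(P(0)\|Q(0)),\ \operatorname{tr}P(0)+\operatorname{tr}Q(0)\}$.*

The proof uses two classical facts, both elementary when $M=1$.

**(F1)** The logarithm is operator monotone: $0\prec X\preceq Y$ implies $\log X\preceq\log Y$. Its derivative at $R\succ0$ is

$$L_R(X)=\int_0^\infty(R+s\mathbf I)^{-1}X(R+s\mathbf I)^{-1}ds;$$

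see [21]. In particular, $L_R$ preserves positive semidefiniteness, $L_R(R)=\mathbf I$, and $\operatorname{tr}[YL_R(X)]=\operatorname{tr}[XL_R(Y)]$.

**(F2)** Measurements do not increase relative entropy [22]. That is, if $P,R\succ0$ and the matrices $K_i\succeq0$ sum to $\mathbf I$, then

$$D(P\|R)\ge\sum_iD\big(\operatorname{tr}[PK_i]\,\big\|\,\operatorname{tr}[RK_i]\big),$$

with $D(0\|0)=0$. This is usually stated for unit trace. Rescaling $P$ and $R$ transforms both sides in the same way, which gives the general case.

For $P,Q\succ0$, our potential is

$$\Phi(P,Q)=\min_{\Delta\succeq0}F(P,Q,\Delta),\qquad F(P,Q,\Delta)=D(P\|Q+\Delta)+(e-1)\operatorname{tr}\Delta. \tag{8}$$

The minimum exists because $F$ is continuous and $F\ge(e-1)\operatorname{tr}\Delta$.

**Lemma 1.** *Let $\Delta$ attain the minimum in (8). Put $R=Q+\Delta$, $S=L_R(P)$ and $\Gamma=D(P\|R)-\operatorname{tr}\Delta$. Then:*

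*(i) $\Phi$ is locally Lipschitz, and $0\le\Phi(P,Q)\le\min\{D(P\|Q),\operatorname{tr}P+\operatorname{tr}Q\}$.*

*(ii) $0\preceq S\preceq e\mathbf I$.*

*(iii) If $Q=\sum_{i\ge1}Q_i$ is a finite sum of nonzero matrices $Q_i\succeq0$, and $x_i=\operatorname{tr}[SQ_i]/\operatorname{tr}Q_i$, then*

$$\Gamma\ge\sum_i\psi(x_i)\operatorname{tr}Q_i\ge0.$$

*Proof:* (i) Taking $\Delta=0$ gives $\Phi\le D(P\|Q)$. Minimizers therefore have trace at most $D(P\|Q)/(e-1)$. Locally, $\Phi$ is thus the minimum of a smooth function over a fixed compact set, so it is locally Lipschitz. By (F1), $\log(Q+P/e)\succeq\log P-\mathbf I$. Hence $D(P\|Q+P/e)\le\operatorname{tr}Q+\operatorname{tr}P/e$, and $F(P,Q,P/e)\le\operatorname{tr}P+\operatorname{tr}Q$.

(ii) We have $S\succeq0$ by (F1). The gradient of $F$ in $\Delta$ is $e\mathbf I-S$. The first-order conditions on the semidefinite cone give

$$S\preceq e\mathbf I,\qquad\operatorname{tr}[S\Delta]=e\operatorname{tr}\Delta. \tag{9}$$

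(iii) Let $K_0=L_R(\Delta)$ and $K_i=L_R(Q_i)$; this is the measurement of [19]. These matrices are positive semidefinite and sum to $L_R(R)=\mathbf I$. By (F1) and (9),

$$\operatorname{tr}[RK_0]=\operatorname{tr}\Delta,\quad\operatorname{tr}[PK_0]=e\operatorname{tr}\Delta,\quad\operatorname{tr}[RK_i]=\operatorname{tr}Q_i,\quad\operatorname{tr}[PK_i]=x_i\operatorname{tr}Q_i.$$

Thus (F2) gives $D(P\|R)\ge\psi(e)\operatorname{tr}\Delta+\sum_i\psi(x_i)\operatorname{tr}Q_i$. The claim follows because $\psi(e)=1$. ■

*Proof of Theorem 1:* Suppose first that $Q$ is absolutely continuous and positive definite. Then $\phi(t)=\Phi(P(t),Q(t))$ is absolutely continuous by Lemma 1(i).

Fix $t\in(0,T)$ at which $P,Q,\phi$ are differentiable and (FM) holds, and take $\Delta,R,S,\Gamma$ from Lemma 1 at that time. The function $s\mapsto F(P(s),Q(s),\Delta)-\phi(s)$ is nonnegative and vanishes at $s=t$, so its derivative vanishes there. With $Y=\log P-\log R$, this gives

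$$\dot\phi=\operatorname{tr}[\dot PY]+\operatorname{tr}[\dot Q(\mathbf I-S)].$$

The definition of $\Gamma$ gives $\operatorname{tr}[PY]=\operatorname{tr}[P-Q]+\Gamma$. Substituting (FM), we obtain the identity

$$\begin{aligned}\ell(P;t)-\ell(Q;t)+\frac{\dot\phi}{\beta}={}&\frac1\beta\operatorname{tr}[\dot Q(\mathbf I-S)]-\Gamma\\&-\operatorname{tr}[A(\log R-\log Q)]-\frac\nu\beta\big(\operatorname{tr}[P-Q]+\Gamma\big).\end{aligned} \tag{10}$$

Both terms on the second line are nonpositive. For the first, use $R\succeq Q$, $A\succeq0$ and (F1). For the second, use $\Gamma\ge0$ and the fact that $\nu>0$ only when $\operatorname{tr}P=\bar p\ge\operatorname{tr}Q$.

To prove (7), write $U=\sum_iu_iv_iv_i^\dagger$ in an orthonormal eigenbasis and set $Q_i=Q^{1/2}v_iv_i^\dagger Q^{1/2}$. Then $Q=\sum_iQ_i$ and $\dot Q/\beta=\sum_iu_iQ_i$. By Lemma 1, each $x_i$ lies in $[0,e]$, and the right side of (10) is at most

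$$\sum_i[u_i(1-x_i)-\psi(x_i)]\operatorname{tr}Q_i\le\sum_ih(u_i)\operatorname{tr}Q_i=\operatorname{tr}[Q\,h(U)].$$

Integrating and using $\phi(T)\ge0$ and $\phi(0)\le C_0$ proves (7).

To prove (6), note that $\frac e2\mathbf I-S$ has operator norm at most $e/2$. Consequently,

$$\operatorname{tr}[\dot Q(\mathbf I-S)]\le\tfrac e2\|\dot Q\|_1-\left(\tfrac e2-1\right)\operatorname{tr}\dot Q.$$

Dropping $-\Gamma$ from (10) and integrating gives

$$\beta\operatorname{Reg}(Q;T)\le\phi(0)+\tfrac e2V(Q;T)+\left(\tfrac e2-1\right)\operatorname{tr}Q(0).$$

Since $\phi(0)\le\operatorname{tr}P(0)+\operatorname{tr}Q(0)$, we obtain (6) in this case.

For a general benchmark, let $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon P(0)$ with $0<\varepsilon<1$. Its piecewise linear interpolants on uniform grids of $[0,T]$ respect the budget, start at $Q_\varepsilon(0)$, and have path length at most $V(Q;T)$. They are uniformly bounded and uniformly positive definite. As the mesh vanishes, they converge to $Q_\varepsilon$ outside its countable set of discontinuities. Dominated convergence thus gives

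$$\beta\operatorname{Reg}(Q_\varepsilon;T)\le\operatorname{tr}P(0)+\tfrac e2[\operatorname{tr}Q_\varepsilon(0)+V(Q;T)].$$

Finally, $Q_\varepsilon\succeq(1-\varepsilon)Q$ and (F1) imply

$$\ell(Q_\varepsilon;t)\le\ell(Q;t)+\varepsilon\operatorname{tr}P(0)-\log(1-\varepsilon)\operatorname{tr}A(t).$$

Letting $\varepsilon\downarrow0$ completes the proof. ■

*Remark 1.* If the demand is itself a benchmark, taking $Q=A$ in (6) bounds the total tracking error $\int_0^TD(A\|P)\,dt$ in terms of the path length of the instantaneous optimum. For slowly moving benchmarks, (7) is stronger, since its integrand is quadratic in $\dot Q$.

*Remark 2.* The integral in (7) is attained. Let $M=1$ and $\bar p=\infty$. Let $q>0$ be a $C^2$ benchmark for which $u=\dot q/(\beta q)$ satisfies $u\ge-1$ and $1+u-\dot u/\beta\ge0$. Then $p=qe^{-u}$ solves (FM) for the demand $a=p(1+u-\dot u/\beta)$. Along this path, $\Delta=0$ and $S=e^{-u}$, so (10) gives

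$$\operatorname{Reg}(q;T)=\int_0^Tq\,h(u)\,dt+\frac{D(p(0)\|q(0))-D(p(T)\|q(T))}{\beta}.$$

We next ask whether another policy can improve on $e/(2\beta)$. Under (FM), the total power $y=\operatorname{tr}P$ obeys the ramp-down limit $\dot y\ge-\beta y$. We impose only an averaged form of this limit on competing policies.

A *causal policy* deterministically assigns to each demand path a measurable path $P(t)\succ0$, where $P(t)$ depends only on the demand on $[0,t]$. We call it *$\beta$-limited* if, for every demand path, $y$ has locally bounded variation and its total downward variation on $[0,T]$ satisfies

$$V^-(y;T)\le\beta\int_0^Ty(t)\,dt+o(T). \tag{11}$$

Such a policy may have unlimited memory, observe the current demand, and jump in either direction.

**Theorem 2.** *Fix $M\ge1$, $\bar p\in(0,\infty]$, $\bar a>0$ and $0\le\lambda<e/(2\beta)$. For every $\beta$-limited causal policy, there are a demand path $A$ and a benchmark $Q$, both with trace at most $\bar a$, such that*

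$$\limsup_{T\to\infty}\frac{\operatorname{Reg}(Q;T)-\lambda V(Q;T)}{T}>0.$$

*Hence $e/(2\beta)$ is the smallest $\lambda$ for which a $\beta$-limited policy can guarantee $\operatorname{Reg}(Q;T)\le\lambda V(Q;T)+o(T)$, and (FM) attains it.*

*Proof:* We take $A=a\,vv^\dagger$ and $Q=q\,vv^\dagger$ for a fixed unit vector $v$. Since $P\preceq y\mathbf I$, the policy's loss is at least $y-a\log y$. The benchmark's loss is $q-a\log q$.

Rescale time so that $\beta=1$ and $2\lambda<e$. Choose $\theta\in(0,1)$ small and $L>1$ large, so that $\kappa=1-1/L$ satisfies $1+\log\kappa>(2\lambda+\theta)/e$. Then choose $Z$ so large that, with $\Lambda=\log(1+Z)$,

$$c:=\Lambda(1+\log\kappa)-1-\frac{2\lambda+\theta}{e}(1+\Lambda)>0. \tag{12}$$

Put $K=Z/\theta$. Regret, path length and (11) all scale linearly with the unit of power. We may therefore choose this unit so that $K$ and $(1+Z)/e$ are at most $\min\{\bar a,\bar p\}$.

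Divide time into cycles $(jL,(j+1)L]$, $j\ge0$. In cycle $j$, we choose $z_j\in(0,Z]$ and set

$$a(t)=K,\qquad q(t)=(1+z_j)/e\qquad\text{for }jL<t\le jL+z_j/K.$$

Both functions vanish at all other times. Given the earlier cycles, let $\pi_j(x)$ be the total power that the policy would use at time $jL+x/K$ if $z_j=Z$. By causality, $\pi_j(x)$ is also the actual total power at that time whenever $x\le z_j$.

Let $E_j$ be the integral of $y$ over cycle $j$. The burst ends before time $jL+1$, and the infimum of $y$ on $[jL+1,(j+1)L]$ is at most $E_j/(L-1)$. The downward variation within the cycle is therefore at least $\pi_j(z_j)-E_j/(L-1)$. Summing and applying (11), we get

$$\sum_{j<n}E_j\ge\kappa\sum_{j<n}\pi_j(z_j)-o(n).$$

In cycle $j$, the benchmark spends energy at most $\theta(1+z_j)/e$ and has path length $2(1+z_j)/e$. It follows that

$$\operatorname{Reg}(Q;nL)-\lambda V(Q;nL)\ge\sum_{j<n}f_j(z_j)-o(n), \tag{13}$$

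where

$$f_j(z)=\kappa\pi_j(z)-\int_0^z\log\pi_j(x)\,dx+z\log(1+z)-z-\frac{2\lambda+\theta}{e}(1+z).$$

To find a good $z_j$, let $z\in(0,Z]$ be random with $\Pr(z>x)=1/(1+x)$ for $0\le x<Z$. It has density $(1+x)^{-2}$ on $(0,Z)$ and an atom at $Z$. Then $\mathbb E z=\Lambda$ and

$$\mathbb E[z\log(1+z)]=\int_0^Z\left[\frac{\log(1+x)}{1+x}+\frac{x}{(1+x)^2}\right]dx\ge\frac{\Lambda^2}{2}+\Lambda-1.$$

The function $\pi_j$ is bounded above, so we may exchange expectation and integration in $f_j$, allowing the value $+\infty$. Discard the atom's contribution to $\mathbb E\pi_j(z)$ and use $b\pi-\log\pi\ge1+\log b$ for $b,\pi>0$. This gives

$$\begin{aligned}\mathbb E\left[\kappa\pi_j(z)-\int_0^z\log\pi_j(x)\,dx\right]&\ge\int_0^Z\left[\frac{\kappa\pi_j(x)}{1+x}-\log\pi_j(x)\right]\frac{dx}{1+x}\\&\ge\Lambda(1+\log\kappa)-\frac{\Lambda^2}{2}.\end{aligned}$$

Adding these estimates yields $\mathbb Ef_j(z)\ge c$. We can therefore choose $z_0,z_1,\dots$ successively with $f_j(z_j)\ge c$. By (13), the limit superior in the theorem is at least $c/L$. The last assertion follows from Theorem 1, since (FM) is $\beta$-limited. ■

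We now return to the setting of [7], where the worst-case regret has a closed form.

**Theorem 3.** *Let $M=1$, $p_0=p(0)$, and let $p^*$ be a fixed power with $0<p^*\le\bar p$. Under (FM), the supremum of $\beta\operatorname{Reg}(p^*;T)$ over all demand paths and horizons equals*

$$\begin{cases}p^*-p_0-p_0\log(p^*/p_0),&p^*\ge p_0,\\ p_0-p^*-p^*\log(p_0/p^*),&p^*\le p_0.\end{cases} \tag{14}$$

*Proof:* Define $\chi(x)=\psi(x)$ for $x\le1$ and $\chi(x)=x-1-\log x$ for $x\ge1$. Then (14) equals $p^*\chi(p_0/p^*)$. The function $\chi$ is nonnegative and $C^1$, with $1-1/x\le\chi'(x)\le\log x$. For $x=p/p^*$, we have

$$\ell(p;t)-\ell(p^*;t)+\frac{p^*}{\beta}\frac{d\chi(x)}{dt}=a[\chi'(x)-\log x]+p[1-1/x-\chi'(x)]-\frac\nu\beta\,p\chi'(x).$$

Each term on the right is nonpositive; for the last, $\nu>0$ implies $x\ge1$. Integration gives the upper bound.

If $p^*\le p_0$, the choices $a\equiv0$ and $T=\beta^{-1}\log(p_0/p^*)$ attain it. If $p^*>p_0$, take $a\equiv K>p^*$ and stop at the time $T_K$ when $p$ reaches $p^*$. Until then $a=p+\dot p/\beta$, so

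$$\operatorname{Reg}(p^*;T_K)=\frac{p^*}{\beta}\psi(p_0/p^*)-p^*\int_0^{T_K}\psi(x(t))\,dt.$$

The integrand lies in $[0,1]$, and $T_K\to0$ as $K\to\infty$. This proves the matching lower bound. ■

*Remark 3.* For $p^*\le p_0$, (14) equals $R^*$. For $p^*>p_0$, it is strictly smaller, because $-\log x<1/x-1$ on $(0,1)$. It grows like $p^*$, whereas $R^*$ grows like $p^*\log p^*$.

Finally, we replace the ramp limit by a feedback delay $\delta>0$. A *delayed policy* deterministically chooses $P(t)\succ0$ from the demand on $[0,t-\delta]$ and is otherwise unrestricted. Let $\bar p=\infty$. Write $\mathcal R$ for the minimax regret of delayed policies at time $T$, over demands $0\preceq A\preceq\bar a\mathbf I$ and benchmarks with $\operatorname{tr}Q(0)+V(Q;T)\le B$. The policy may know $\delta$, $\bar a$, $T$ and $B>0$.

**Theorem 4.** *In this setting, if $T$ is a positive integer multiple of $\delta$, then*

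$$\sqrt{\tfrac2e\,M\delta\bar aTB}-\delta\left(\bar a+\tfrac B2\right)\le\mathcal R\le\sqrt{2e\,M\delta\bar aTB}. \tag{15}$$

*Proof:* Let $X(t)=\beta\int_0^te^{-\beta(t-s)}A(s)\,ds$ for $t\ge0$, and $X(t)=0$ for $t<0$. Use the policy

$$P(t)=X(t-\delta)+\beta\delta\bar a\,\mathbf I.$$

Its margin plays a role similar to the share factor in [15]. The path $X_\varepsilon(t)=X(t)+\varepsilon e^{-\beta t}\mathbf I$ solves (FM) from $\varepsilon\mathbf I$. Since $X(t)\preceq X(t-\delta)+(1-e^{-\beta\delta})\bar a\mathbf I$, we have $X_\varepsilon\preceq P$ for all small $\varepsilon>0$. By (F1),

$$\ell(P;t)\le\ell(X_\varepsilon;t)+\operatorname{tr}[P(t)-X(t)].$$

The last term integrates to at most $M\beta\delta\bar aT$. Applying (6) to $X_\varepsilon$ and letting $\varepsilon\downarrow0$ bounds the regret by $eB/(2\beta)+M\beta\delta\bar aT$. The choice $\beta=\sqrt{eB/(2M\delta\bar aT)}$ gives the upper bound.

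The lower bound uses rare events, as does that of [16]. Choose units with $\delta=\bar a=1$, and put $n=MT$ and $m=\sqrt{nB/(2e)}$. If $m>n$, the left side of (15) is negative, while $A=Q=0$ shows that $\mathcal R\ge0$. Otherwise, let $A$ be diagonal and constant on each slot $[j,j+1)$, with independent Bernoulli diagonal entries of mean $\mu=m/n$.

The current demand is independent of $P(t)$ and has mean $\mu\mathbf I$. The policy's expected total loss is therefore at least $m(1-\log\mu)$.

Let $J$ be the total number of unit entries. Take $Q=BA/(2J)$, or $Q=0$ if $J=0$. This benchmark is admissible, and its total loss is at most $B/2+J\log(2J/B)$. Jensen's inequality with weights $J/m$ gives

$$\mathbb E[J\log J]\le m\log(\mathbb E[J^2]/m)\le m\log(m+1)\le m\log m+1.$$

The expected regret is thus at least

$$m\left[1+\log\frac{nB}{2m^2}\right]-\frac B2-1=\sqrt{\frac{2nB}{e}}-\frac B2-1.$$

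Some realization has at least this regret. Restoring the units gives (15). ■

## IV. Numerical Examples

The following comparisons are evaluated from explicit formulas rather than simulations. Throughout, $M=1$ and $\beta=1$.

*Fixed benchmarks without a budget.* For $p(0)=1$, the two guarantees are:

| $p^*$ | Bound (1) from [7] | Exact worst case (14) |
|---|---|---|
| 10 | 14.0 | 6.7 |
| 100 | 361.5 | 94.4 |
| 1000 | 5908.8 | 992.1 |

*Fixed benchmarks with a budget.* The smoothed scheme of [7] is

$$\dot p=(1-p/\bar p)(a-p), \tag{16}$$

and its stated regret bound is $\bar p\log2\approx0.69\,\bar p$. That bound holds for $p(0)=\bar p/2$ but fails for larger initial powers: with $a\equiv0$, the regret against $p^*=0$ tends to $-\bar p\log(1-p(0)/\bar p)$.

For (FM), the first expression in (14) increases with $p^*$, and the second is below $p_0$. Starting from $p_0=0.32\,\bar p$, the first is less than $0.316\,\bar p$ at $p^*=\bar p$. The regret against every fixed power is therefore at most $0.32\,\bar p$.

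*A single change in demand.* Let $p(0)=\bar p/2$, with $a=2\bar p$ on $[0,T]$ and $a=0$ on $(T,2T]$. The best feasible benchmark uses $\bar p$ and then switches to zero.

Under (16), the variable $\log[p/(\bar p-p)]$ has derivative $a/p-1$. This is at least $1$ in the first phase and equals $-1$ in the second, so $p\ge\bar p/2$ throughout. The regret of (16) is therefore at least $\bar pT/2$. By contrast, (6) bounds the regret of (FM) by $(e+\frac12)\bar p<3.22\,\bar p$ for every $T$. Smoothing the power constraint as in (16) can thus turn bounded dynamic regret into linear regret.

## V. Conclusions

With instantaneous feedback, the FM dynamics compete with every moving benchmark at a cost of $e/(2\beta)$ per unit of path length, plus an initial term. This constant is unchanged by a total power budget or by the number of antennas and carriers. No deterministic causal policy with the same average ramp-down limit improves on it.

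Two questions remain outside these results. The leading constants for delayed feedback differ by a factor of $e$, and we have not closed this gap. Also, our regret is unilateral, so it does not account for how other users would have responded had the benchmark been transmitted.
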